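# Graph Clustering: limits of model free PFM guarantees on block-models with logarithmic degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan and Meilă validate a graph clustering by fitting a Preference Frame Model (PFM), measuring the misfit in spectral norm, and bounding the distance to every clustering that fits as well. They asked how such guarantees relate to the exact recovery threshold of Abbe and Sandon. We study the best guarantee this misfit permits for the planted clustering of a Stochastic Block Model. The model has a fixed number of clusters, a positive non-singular block matrix, and logarithmic degrees above the connectivity threshold.

Under a non-degeneracy condition, an explicit exponent $J$ gives the answer. If $J>1$, the planted clustering is the unique best fit with high probability. If $J<1$, the best possible bound is $n^{-J+o(1)}$. A polynomial time bound that is sound on every graph attains both, whereas the original bound has order $1/\log n$.

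For two symmetric clusters, $J$ equals the Abbe–Sandon exponent. With three clusters it can be arbitrarily small while that exponent is arbitrarily large. For three or more symmetric clusters the non-degeneracy condition fails. There we find the limiting probability that the planted clustering is the unique best fit, and it is less than 1 for all parameters above the recovery threshold.

## 1 Introduction: the best guarantee that a goodness of fit measure allows

Exact recovery in the *Stochastic Block Model (SBM)* is governed by the Chernoff–Hellinger exponent $\mathrm{CH}$. Recovery is possible when $\mathrm{CH}>1$ and impossible when $\mathrm{CH}<1$ [3]. This says nothing about a graph of unknown origin.

Wan and Meilă [10] therefore proposed *model free* guarantees. They attach to each clustering $\mathcal C$ a computable PFM misfit $\varepsilon(\mathcal C)$. Their main result, Theorem 4 of [10], says that under eigengap and balance conditions, every clustering that fits as well as $\mathcal C$ is within distance $O(\varepsilon^2)$ of it. They leave open what becomes of the sharp thresholds of [3] in this framework.

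Every theorem of this kind bounds one number, the *stability radius*. This is the largest distance from $\mathcal C$ to a clustering with no greater misfit. A lower bound on the radius limits all improvements of the theorem, whatever their proof technique or computational cost.

We find the polynomial order of the radius at the planted clustering, for the logarithmic degree models of Assumption 1 below.

- For non-degenerate models, the radius is $0$ when $J>1$ and $n^{-J+o(1)}$ when $J<1$ (Theorem 2). A model free bound attains this (Theorem 8).
- We always have $J\le\mathrm{CH}$. Equality holds for two symmetric clusters, but the ratio $\mathrm{CH}/J$ is unbounded for three clusters (Proposition 9 and Section 6).
- For three or more symmetric clusters with $\mathrm{CH}>1$, the exponent remains random in the limit. However large $\mathrm{CH}$ is, with probability bounded away from zero some clustering with $n^{1/2+o(1)}$ errors fits *strictly better* than the planted one (Theorem 6).

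These results have a common cause. Near a good clustering, the misfit acts like a $K$-means cost in a single direction, and that is the direction of greatest noise.

## 2 Background: graphs, misfit and block models

**Graphs and clusterings** Let $\mathcal G$ have adjacency matrix $A$ and positive degrees $d_i$. Put $D=\operatorname{diag}(d_i)$, $\mathrm{vol}=\sum_i d_i$ and $\nu_i=d_i/\mathrm{vol}$. Inner products, adjoints and the norms $\|\cdot\|,\|\cdot\|_1$ refer to the measure $\nu$. The Euclidean norm is $|\cdot|$.

The operator $T=D^{-1}A$ is self-adjoint and contracts $\|\cdot\|_\infty$. It is unitarily equivalent to the Laplacian $\hat L=D^{-1/2}AD^{-1/2}$ of [10]. Order its eigenvalues by decreasing modulus and suppose $|\lambda_K|>|\lambda_{K+1}|$. Let $V$ be the span of the first $K$ eigenvectors, $\Pi$ the projection on $V$, and $\Lambda=T|_V$.

All clusterings have $K$ clusters. A clustering $\mathcal C$ has labels $k(i)$ and indicator matrix $Z=[z_1\dots z_K]$. The projection $P$ replaces a vector by its $\nu$-means over the clusters. We write $P^\perp=I-P$ and $\Pi^\perp=I-\Pi$. Primes mark the objects of a second clustering $\mathcal C'$. The distance $\operatorname{dist}(\mathcal C,\mathcal C')$ is the $\nu$-weight of the nodes on which the two disagree, under the best matching of labels.

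**PFM misfit and stability radius** Let $U$ be the isometry from $V$ onto the range of $P$ in a polar decomposition of $P|_V$. Define

$$E=T-U\Lambda U^*-P^\perp TP^\perp,\qquad \varepsilon(\mathcal C)=\|E\|. \tag{1}$$

In the notation of [10], $U$ is $Y\hat Y^T$, $P^\perp$ is $BB^T$, and $E$ is $\hat L-L$. So (1) is exactly their goodness of fit measure. The stability radius is

$$\operatorname{rad}(\mathcal C)=\max\{\operatorname{dist}(\mathcal C,\mathcal C'):\ \varepsilon(\mathcal C')\le\varepsilon(\mathcal C)\}.$$

**Block models** Write $d=\log n$. "W.h.p." means with probability tending to 1.

**Assumption 1 (Model)** *The number $K\ge2$, the proportions $\pi_k>0$, and a symmetric non-singular matrix $Q$ with positive entries are fixed. The planted clustering $\mathcal C^*$ has cluster sizes $\pi_kn+O(1)$. Distinct nodes are joined independently with probability $p_{ij}=Q_{k(i)k(j)}\,d/n$. With $q_{ks}=\pi_sQ_{ks}$, every $\theta_k=\sum_sq_{ks}$ exceeds 1.*

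The last condition excludes isolated nodes w.h.p. Let $R$ be the stochastic matrix $R_{ks}=q_{ks}/\theta_k$, and let $R_k$ be its $k$-th row, viewed as a vector. Put

$$\Gamma_k=\operatorname{diag}(R_k)-R_kR_k^T,\qquad \Gamma=\sum_k\pi_k\Gamma_k,\qquad \rho=\frac{\operatorname{diag}(\pi_k\theta_k)}{\sum_k\pi_k\theta_k}.$$

The exponent of [3] is $\mathrm{CH}=\min_{k\ne l}\mathrm{CH}_{kl}$, where

$$\mathrm{CH}_{kl}=\max_{0\le u\le1}\sum_s\big(uq_{ks}+(1-u)q_{ls}-q_{ks}^uq_{ls}^{1-u}\big).$$

The model is *symmetric* if all clusters have exactly $n/K$ nodes, $Q_{kk}=a$, and $Q_{kl}=b$ for $k\ne l$. Then $\mathrm{CH}=(\sqrt a-\sqrt b)^2/K$.

## 3 Main theorems: blueprint and results for non-degenerate and symmetric models

The blueprint is a deterministic expansion of the misfit around a clustering $\mathcal C$. Put $\varepsilon=\varepsilon(\mathcal C)$ and define operators on $V$ by

$$H=U^*TU-\Lambda,\qquad \Sigma=U^*TP^\perp TU,\qquad \Phi_\pm=\Sigma\pm\varepsilon H,\qquad \Phi'_\pm=\Sigma'\pm\varepsilon H'.$$

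The same $\varepsilon$ is used in $\Phi_\pm$ and $\Phi'_\pm$.

For $f\in\mathbb R^K$, let $y=TZf$. Thus $y_i$ is the average of $f$ over the labels of the neighbors of $i$. Let $\bar y_k$ be the $\nu$-mean of $y$ on cluster $k$. The *margin* of node $i$ against cluster $l$ is

$$g_{il}(f)=(y_i-\bar y_l)^2-(y_i-\bar y_{k(i)})^2.$$

**Assumption 2 (Regularity, checkable from the data)** *Every cluster has weight at least $1/\kappa$. Also $|\lambda_K|\ge1/\kappa$, $|\lambda_{K+1}|\le\eta$ and $\varepsilon\le\eta$. Every unit $v\in V$ satisfies $\|v\|_\infty\le\kappa$ and $\|TP^\perp v\|_\infty\le\eta$.*

**Proposition 1 (Blueprint)** *There are $\eta_0,C_0>0$, depending only on $K$ and $\kappa$, such that the following hold whenever $\varepsilon>0$ and Assumption 2 holds with $\eta\le\eta_0$.*

1. *For every $\mathcal C'$, the numbers $\varepsilon(\mathcal C')-\varepsilon$ and $\max_\pm\lambda_{\max}(\Phi'_\pm)-\varepsilon^2$ have the same sign. In particular, $\max_\pm\lambda_{\max}(\Phi_\pm)=\varepsilon^2$.*
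2. *If $\varepsilon(\mathcal C')\le2K\eta$, then $\operatorname{dist}(\mathcal C,\mathcal C')\le\eta$.*
3. *Let $\mathcal C'$ change the labels on a set $S$ of weight $\delta\le\eta$. Then $\|H'-H\|$ and $\|\Phi'_\pm-\Phi_\pm\|$ are at most $C_0\delta$. For every unit $w\in V$, with $f$ defined by $Uw=Zf$,*

$$\Big|\langle w,(\Phi'_\pm-\Phi_\pm)w\rangle-\sum_{i\in S}\nu_i\,g_{i,k'(i)}(f)\Big|\le C_0\eta\delta. \tag{2}$$

All proofs are in the Supplement. We denote by $w_\pm$ unit top eigenvectors of $\Phi_\pm$, and by $f_\pm$ the corresponding vectors $f$.

### 3.1 Main result for non-degenerate models

For non-constant $f\in\mathbb R^K$, put $\mu=Rf$ and

$$J_{kl}(f)=\max_{t\in\mathbb R}\sum_sq_{ks}\Big(1-e^{\,t\,(f_s-(\mu_k+\mu_l)/2)}\Big),\qquad J(f)=\min_{k\ne l}J_{kl}(f). \tag{3}$$

The numbers $f_s-(\mu_k+\mu_l)/2$ take both signs, so the maximum is attained and is non-degenerate. By the implicit function theorem, $J_{kl}$ is real analytic in $f$ and $Q$. It is non-negative and vanishes exactly when $\mu_k=\mu_l$. Shifting or rescaling $f$ does not change it.

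**Assumption 3 (Non-degeneracy)** *The ratio $f^T\Gamma f/f^T\rho f$ has a unique maximizer $f_0$ up to scale, and the entries of $Rf_0$ are distinct.*

We call $f_0$ the *noise direction*. Assumption 3 always holds for $K=2$, because $\Gamma$ then has rank one and $R$ is non-singular.

**Theorem 2 (Main Result (non-degenerate models))** *Let Assumptions 1 and 3 hold, and put $J=J(f_0)$.*

1. *If $J>1$, then $\operatorname{rad}(\mathcal C^*)=0$ w.h.p.*
2. *If $J<1$, then $\operatorname{rad}(\mathcal C^*)=n^{-J+o_P(1)}$. Moreover, for each $\gamma>0$, w.h.p. some clustering at distance at least $n^{-J-\gamma}$ from $\mathcal C^*$ has strictly smaller misfit than $\mathcal C^*$.*

The proof has three steps, all with $\mathcal C=\mathcal C^*$ and under Assumption 1 alone. The first shows that the blueprint applies.

**Proposition 3** *There are constants $c,C,\kappa>0$ and an event $\mathcal E$ of probability $1-O(n^{-10})$ with the following properties. The expected number of nodes of degree below $2cd$ is $O(n^{-c})$. Call $\mathcal G$* good *if it lies in $\mathcal E$ and has minimum degree at least $cd$. For large $n$, every good graph satisfies Assumption 2 with $\eta=(\log d)^{-1/3}$, as well as*

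$$\max_id_i\le Cd,\qquad |\lambda_{K+1}|+\|P-\Pi\|+\varepsilon\le Cd^{-1/2},\qquad\|H\|\le C/d.$$

The second step identifies the direction that the misfit selects. From now on, operators on $V$ are written as matrices in the orthonormal basis $U^*z_k/\|z_k\|$. In these coordinates $f=\hat\rho^{-1/2}w$, where $\hat\rho$ is the diagonal matrix of cluster weights.

**Proposition 4** *In probability, $\hat\rho\to\rho$ and $\frac{\mathrm{vol}}n\Phi_\pm\to\rho^{-1/2}\Gamma\rho^{-1/2}$. W.h.p., $\varepsilon^2\asymp1/\log n$.*

So the bound of [10] has order $1/\log n$ for all these models. The third step counts the nodes with small margin.

**Proposition 5** *Fix $k\ne l$, $\gamma>0$, and a compact set $\mathcal F$ of vectors $f$ with $\mu_k\ne\mu_l$. There is $\tau>0$ such that w.h.p., simultaneously for all $f\in\mathcal F$,*

$$\#\{i\in k:g_{il}(f)<\tau\}\le n^{1-J_{kl}(f)+\gamma},\qquad \#\{i\in k:g_{il}(f)<-\tau\}\ge\lfloor n^{1-J_{kl}(f)-\gamma}\rfloor.$$

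By (2), moving nodes of negative margin lowers the misfit, and only nodes of small margin can compensate for other moves.

### 3.2 Main result for symmetric models

In a symmetric model with $K\ge3$, all directions orthogonal to $\mathbf 1$ are equally noisy. Sampling fluctuations break the tie. Let $W$ be the centered Gaussian symmetric $K\times K$ matrix with

$$\operatorname{Var}\operatorname{tr}(\Omega W)=\frac2K\sum_k\operatorname{tr}(\Omega\Gamma_k\Omega\Gamma_k)\quad\text{for all symmetric }\Omega. \tag{4}$$

Then $W\mathbf 1=0$. Let $\mathbf f$ be a unit top eigenvector of $W$ on $\mathbf 1^\perp$, with a random sign.

**Theorem 6 (Main Result (symmetric models))** *Let Assumption 1 hold for a symmetric model with $K\ge3$ and $\mathrm{CH}>1$. Then*

$$\Pr[\operatorname{rad}(\mathcal C^*)=0]\longrightarrow\Pr[J(\mathbf f)>1]<1,$$

*and, in distribution,*

$$\frac{\log(1+n\operatorname{rad}(\mathcal C^*))}{\log n}\longrightarrow\min\Big\{\frac12,\ (1-J(\mathbf f))_+\Big\}.$$

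*The limit equals $1/2$ with positive probability. Both conclusions remain true if the radius is taken only over $\mathcal C^*$ and the clusterings of strictly smaller misfit.*

The additional ingredient is a refinement of Proposition 4.

**Proposition 7** *In a symmetric model satisfying Assumption 1,*

$$\frac{\mathrm{vol}}{K\sqrt n}\,\Phi_\pm=\alpha_\pm I-\omega_\pm\mathbf 1\mathbf 1^T+W_n+o_P(1).$$

*Here $\alpha_\pm,\omega_\pm$ are random scalars, $\omega_\pm\to\infty$ in probability, and $W_n\to W$ in distribution.*

## 4 The results in perspective

### 4.1 Cluster validation

The upper bound in Theorem 2 can be certified from the data.

> **Margin Bound Algorithm**
>
> **Input** Graph $\mathcal G$, clustering $\mathcal C$, parameters $\kappa$ and $0<\eta\le\eta_0$.
>
> **Output** A bound $\hat\delta$.
>
> 1. Check that $\varepsilon>0$ and that Assumption 2 holds. If not, return $\hat\delta=1$.
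> 2. Choose a sign with $\lambda_{\max}(\Phi_\pm)=\varepsilon^2$, and let $f=f_\pm$.
> 3. Compute $g_i=\min_{l\ne k(i)}g_{il}(f)$ for every node.
> 4. Return $\hat\delta=\sum_i\nu_i\big(2-g_i/(C_0\eta)\big)_+$.

The sup-norm conditions in Assumption 2 are bounds on row norms of $n\times K$ matrices. So for fixed $K$ and $\kappa$, the algorithm uses only polynomial time linear algebra.

**Theorem 8** *On every input, $\operatorname{rad}(\mathcal C)\le\hat\delta$. Now take $\mathcal C=\mathcal C^*$, with $\kappa,\eta$ as in Proposition 3. In the setting of Theorem 2, $\hat\delta=0$ w.h.p. if $J>1$, and $\hat\delta=n^{-J+o_P(1)}$ if $J<1$. In the setting of Theorem 6, $\Pr[\hat\delta=0]\to\Pr[J(\mathbf f)>1]$.*

### 4.2 Comparison with the model-based threshold

**Proposition 9** *Under Assumption 1, $J(f)\le\mathrm{CH}$ for every non-constant $f$. The inequality is strict if the $\theta_k$ are pairwise distinct. In a symmetric model with $K\ge3$, $\max_fJ(f)<\mathrm{CH}$.*

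Both exponents scale linearly with $Q$. So for each ratio $a/b\ne1$ and each $K\ge3$, there is a window above the recovery threshold in which the limiting probability in Theorem 6 is zero. For large multiples of $Q$, it lies strictly between 0 and 1.

### 4.3 An extension to the Frobenius norm

Wan and Meilă mention the Frobenius norm as an alternative measure of fit. Since $E$ has rank at most $2K$, the two norms of $E$ differ by a factor of at most $\sqrt{2K}$. Nevertheless, the change removes the obstruction in Theorem 6.

**Proposition 10** *Let Assumption 1 hold for a symmetric model with $K\ge2$ and $\mathrm{CH}>1$. Then w.h.p. $\mathcal C^*$ is the unique minimizer of $\|\hat L-L\|_F^2=\operatorname{tr}E^2$.*

## 5 Related work

The framework, the misfit and the question come from [10]. Part 2 of Proposition 1 is their Davis–Kahan argument, repeated without explicit constants. Meilă and Zhang [8] bound the analogous radius for the $K$-means and Normalized Cut losses, using convex relaxations. We know of no earlier lower bound on the radius of the PFM misfit.

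The recovery threshold is due to [1, 9] for two symmetric clusters and to [3] in general. Semidefinite programs reach it in symmetric models [6], and Bandeira [4] stressed that their dual solutions certify optimality after the fact. Certification at the threshold is therefore already known for cut objectives. Our results concern the spectral misfit (1), which can have a different minimizer.

The leave-one-out argument in Proposition 3 follows Abbe, Fan, Wang and Zhong [2]. Deng, Ling and Strohmer [5] carried it out for the normalized Laplacian with two symmetric clusters. Zhang [11] found the exact error exponent of a spectral clustering algorithm, which is a Chernoff exponent in the spirit of (3). In our setting the misfit selects a single direction, which may stay random in the limit.

## 6 Worked examples

**Two symmetric clusters** Here $f_0=(1,-1)$, and (3) gives

$$J=\max_t\Big[\frac a2(1-e^t)+\frac b2(1-e^{-t})\Big]=\frac{(\sqrt a-\sqrt b)^2}2=\mathrm{CH}.$$

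Model free validation with the PFM misfit reaches the exact recovery threshold.

**Three clusters, easy to recover and impossible to validate sharply** Take equal proportions and $\theta>1$. Put

$$f_k=\sqrt2\cos(\alpha+2\pi k/3),\qquad h_k=\sqrt2\sin(\alpha+2\pi k/3),\qquad Q=\theta\Big(\mathbf 1\mathbf 1^T+\tfrac13hh^T+\tfrac14ff^T\Big).$$

All entries of $Q$ are at least $\theta/3$. The matrix $R$ has eigenvectors $\mathbf 1,h,f$ with eigenvalues $1,\frac13,\frac14$. Since $\Gamma=(I-R^2)/3$ and $\rho=I/3$, the noise direction is $f$. Assumption 3 holds for $0<\alpha<\pi/3$.

The exponent $\mathrm{CH}$ is $\theta$ times a positive continuous periodic function of $\alpha$. On the other hand, $f_1=f_2$ at $\alpha=0$, so $J\to0$ as $\alpha\to0$ with $\theta$ fixed. Choose $\theta$ large and then $\alpha$ small. For any $\gamma>0$, this gives a model with $\mathrm{CH}>1/\gamma$ in which, w.h.p., a clustering with at least $n^{1-\gamma}$ errors fits strictly better than $\mathcal C^*$.

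**Three symmetric clusters** A cyclic permutation of the clusters rotates the plane of traceless symmetric forms on $\mathbf 1^\perp$ by $240^\circ$. An invariant Gaussian on this plane is isotropic, so $\mathbf f$ is uniform on the circle.

Now let $a,b\to\infty$ with $\mathrm{CH}>1$ fixed. A second order expansion of (3) gives $J_{kl}(f)\to\mathrm{CH}\,(f_k-f_l)^2/2$ for unit $f\perp\mathbf 1$. Hence $J(\mathbf f)\to\mathrm{CH}\sin^2\beta$, with $\beta$ uniform on $[0,\pi/6]$. The limiting probability in Theorem 6 therefore tends to

$$\Big(1-\frac6\pi\arcsin\frac1{\sqrt{\mathrm{CH}}}\Big)_+.$$

This is zero up to four times the recovery threshold, and about $0.81$ at one hundred times the threshold.

## 7 Discussion

On the non-degenerate models studied here, the $1/\log n$ guarantee of [10] can be improved to $n^{-J+o(1)}$ when $J<1$, and no further. It can be improved to zero when $J>1$. On symmetric models with $K\ge3$ and $\mathrm{CH}>1$, no sound method certifies w.h.p. that the planted clustering is the unique best fit, because that claim is false with non-vanishing probability.

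The results are asymptotic, and we have not evaluated $\eta_0$ and $C_0$ numerically. We do not treat the boundary $J=1$, non-symmetric models that violate Assumption 3, or the adjacency matrix misfit in Theorem 9 of [10].

## References

[1] E. Abbe, A. S. Bandeira, and G. Hall. Exact recovery in the stochastic block model. arXiv:1405.3267, 2014.

[2] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. arXiv:1709.09565, 2017.

[3] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

[4] A. S. Bandeira. A note on probably certifiably correct algorithms. *Comptes Rendus Mathématique*, 354, 2016.

[5] S. Deng, S. Ling, and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780, 2020.

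[6] B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. arXiv:1412.6156, 2014. Extensions, arXiv:1502.07738, 2015.

[7] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

[8] M. Meilă and H. Zhang. Distribution free optimality intervals for clustering. arXiv:2107.14442, 2021.

[9] E. Mossel, J. Neeman, and A. Sly. Consistency thresholds for the planted bisection model. In *STOC*, 2015.

[10] Y. Wan and M. Meilă. Graph clustering: block-models and model free results. In *NIPS*, pages 2478–2486, 2016.

[11] A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289, 2023.

## 8 Supplementary Material

In the proof of Proposition 1, constants depend only on $K,\kappa$, and $\eta_0$ is taken small enough. Elsewhere they may depend on the model.

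### Proof of Proposition 1

*Part 1.* Identify the range of $P$ with $V$ through $U$, and put $X=P^\perp TU$. Then

$$E=\begin{pmatrix}H&X^*\\X&0\end{pmatrix},\qquad \Sigma=X^*X. \tag{5}$$

For $t>0$, Schur complements show that $tI\mp E\succeq0$ if and only if $\Sigma\pm tH\preceq t^2I$. The same holds with strict inequalities. Apply this to $\mathcal C'$ with $t=\varepsilon$.

*Part 2.* From $EU=TU-U\Lambda$ we get $\Pi^\perp U\Lambda=T\Pi^\perp U-\Pi^\perp EU$. Hence $\|\Pi^\perp U\|\le\kappa(\eta\|\Pi^\perp U\|+\varepsilon)$. Since $P$ and $\Pi$ have equal rank, $\|P-\Pi\|=\|\Pi^\perp U\|=O(\eta)$. The same argument applies to $P'$.

Label each cluster of $\mathcal C'$ by the cluster of $\mathcal C$ with the largest share of its weight. If $i\in k$ receives another label, then $(P'z_k)_i\le1/2$. Such nodes have total weight at most $4\sum_k\|(P-P')z_k\|^2=O(\eta^2)$. This is less than $1/\kappa$, so every label is used and the labeling is a bijection. Thus $\operatorname{dist}(\mathcal C,\mathcal C')=O(\eta^2)\le\eta$.

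*Part 3.* Define

$$M=\Pi P^\perp|_V,\qquad F=(I-M)^{1/2},\qquad N=\Pi^\perp P|_V,\qquad N_p=N^*T^pN\quad(p=1,2).$$

We have $\|M\|=\|P-\Pi\|^2=O(\eta^2)$. Also $N^*N=M-M^2$, so $\|N_p\|\le\|M\|$. The polar decomposition gives $U=PF^{-1}=F+NF^{-1}$, and therefore

$$U^*T^pU=F\Lambda^pF+F^{-1}N_pF^{-1}. \tag{6}$$

Let $v\in V$ with $\|v\|\le1$. Since $\|v\|_\infty\le\kappa$, its cluster means $\bar v_k$ change by $O(\delta)$ when $S$ is relabeled. The form $\langle v,Mv\rangle$ is the within-cluster variance of $v$. Using the old means in the new clusters changes that variance by $O(\delta^2)$, so

$$\langle v,(M'-M)v\rangle=\sum_{i\in S}\nu_i\big[(v_i-\bar v_{k'(i)})^2-(v_i-\bar v_{k(i)})^2\big]+O(\delta^2). \tag{7}$$

In particular, $\|M'-M\|=O(\delta)$.

The vector $h=(P'-P)v$ is $O(1)$ on $S$ and $O(\delta)$ elsewhere. Thus $\|h\|_1+\|h\|^2=O(\delta)$. Since $Nv=Mv-P^\perp v$, Assumption 2 gives $\|T^pNv\|_\infty=O(\eta)$ for $p=1,2$. Using $N'v=Nv+\Pi^\perp h$, we obtain

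$$\langle v,(N_p'-N_p)v\rangle=2\langle T^pNv,h\rangle+\langle h,T^p\Pi^\perp h\rangle=O(\eta\delta).$$

By (6), both $H$ and $\Sigma=U^*T^2U-(U^*TU)^2$ are smooth functions of $(M,N_1,N_2)$ near the origin. Their first two derivatives are bounded uniformly over $\|\Lambda\|\le1$. At $N_1=N_2=0$, the formula for $\Sigma$ reduces to $F\Lambda M\Lambda F$. The primed and unprimed triples are both within $O(\eta)$ of the origin. The mean value theorem now gives

$$H'-H=O(\delta),\qquad\Sigma'-\Sigma=\Lambda(M'-M)\Lambda+O(\eta\delta).$$

Since $\varepsilon\le\eta$, the second formula also holds for $\Phi'_\pm-\Phi_\pm$.

Finally, apply (7) to $v=\Lambda w$. With $y=TUw$, we have $v-y=TP^\perp w+TP(I-F^{-1})w$, which is $O(\eta)$ in sup norm. Replacing $v$ by $y$ in (7) proves (2). □

### Proof of Proposition 3

Since $\theta_k>1$, a Chernoff bound gives $\Pr[d_i<2cd]=O(n^{-1-c})$ for small $c$.

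We use Theorem 5.2 of [7]. It states that if edges are independent, $n\max p_{ij}\le m$ and $m\ge c_0\log n$, then for each $r>0$ the spectral norm of $A-\mathbb EA$ is at most $C(r,c_0)\sqrt m$ with probability at least $1-n^{-r}$.

Put $\bar A=ZQZ^Td/n$, which differs from $\mathbb EA$ only on the diagonal. Include in $\mathcal E$ the conditions that $\max_i d_i\le Cd$ and that $A-\bar A$ has spectral norm at most $C\sqrt d$. Call a graph on all nodes, or on all but one, *tame* if it satisfies these two conditions and has minimum degree at least $cd/2$. If $\mathcal G$ is good, then $\mathcal G$ and all its node-deleted subgraphs $\mathcal G-i$ are tame. On a tame graph, $\|v\|\asymp|v|/\sqrt n$.

*Spectrum of a tame graph.* The matrix $D^{-1/2}\bar AD^{-1/2}$ has rank $K$, and its non-zero singular values are bounded below. By Weyl's inequality, $|\lambda_K|$ is bounded below and $|\lambda_{K+1}|=O(d^{-1/2})$.

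Let $v\in V$ be a unit eigenvector with eigenvalue $\lambda$, and let $\bar D=\operatorname{diag}(\bar A\mathbf 1)$. Then

$$\lambda v=\bar D^{-1}\bar Av+(D^{-1}-\bar D^{-1})\bar Av+D^{-1}(A-\bar A)v.$$

The first term is constant on clusters. We have $\|\bar Av\|_\infty=O(d)$ and $|(D-\bar D)\mathbf 1|=O(\sqrt{nd})$, so the other two terms have norm $O(d^{-1/2})$. Hence $\|P-\Pi\|=O(d^{-1/2})$.

It follows from (6) that $\|H\|=O(\|M\|)=O(1/d)$. By (5), $\varepsilon\le\|H\|+\|P^\perp\Pi\|+|\lambda_{K+1}|=O(d^{-1/2})$.

*Leaving one node out.* A superscript $(i)$ refers to $\mathcal G-i$. Condition on $\mathcal G-i$ and suppose it is tame. Take $u\in V^{(i)}$ with $\|u\|_\infty\le1$, and put $h=u-P^{(i)}u$. Then $|h_j|\le2$ and $\sum_j|h_j|=O(n/\sqrt d)$.

The sum $\sum_jA_{ij}|h_j|$ has independent terms in $[0,2]$ and mean $m=O(\sqrt d)$. By Chernoff's bound, it exceeds $x=d/\sqrt{\log d}$ with probability at most $(em/x)^{x/2}$. This is smaller than any fixed power of $1/n$.

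The sum is a seminorm in $u$, and the sup-norm unit ball of $V^{(i)}$ has a $\frac12$-net of size at most $5^K$. We may therefore include in $\mathcal E$ the condition that, for every $i$ with $\mathcal G-i$ tame,

$$\sum_jA_{ij}\,|(u-P^{(i)}u)_j|\le2x\|u\|_\infty\quad\text{for all }u\in V^{(i)}. \tag{8}$$

Let $\mathcal G$ be good, let $v\in V$ be a unit eigenvector, and let $\tilde v$ be its restriction to $\mathcal G-i$. For $j\ne i$,

$$\big((T^{(i)}-\lambda)\tilde v\big)_j=A_{ij}(\lambda v_j-v_i)/d_j^{(i)}.$$

This vector has Euclidean norm $O(\|v\|_\infty/\sqrt d)$. The eigenvalue $\lambda$ is separated from the spectrum of $T^{(i)}$ outside $V^{(i)}$. Hence $u=\Pi^{(i)}\tilde v$ satisfies

$$\|\tilde v-u\|_\infty\le|\tilde v-u|=O(\|v\|_\infty/\sqrt d).$$

Deleting $i$ changes the cluster means of $v$ by $O(\|v\|_\infty/n)$. So (8) gives $|(TP^\perp v)_i|=O(\|v\|_\infty/\sqrt{\log d})$ for every $i$.

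Consequently $|\lambda|\|v\|_\infty\le\|Pv\|_\infty+o(\|v\|_\infty)$. Cluster weights are bounded below, so $\|Pv\|_\infty=O(1)$. Thus $\|v\|_\infty=O(1)$ and $\|TP^\perp v\|_\infty=O(1/\sqrt{\log d})$. Expanding in an eigenbasis extends both bounds to every unit $v\in V$. □

### Proof of Proposition 4

Let $n_{is}$ count the neighbors of $i$ in cluster $s$. Put $r_i=(n_{is}/d_i)_s$, and let $\bar r_k$ be its $\nu$-mean on cluster $k$. The entries of $Z^TAZ$ have standard deviation $O(\sqrt{nd})$. Hence

$$\hat\rho-\rho=O_P((nd)^{-1/2}),\qquad\bar r_k-R_k=O_P((nd)^{-1/2}). \tag{9}$$

By definition,

$$\mathrm{vol}\cdot\Sigma=\hat\rho^{-1/2}\Theta\hat\rho^{-1/2},\qquad\Theta=\sum_id_i(r_i-\bar r_{k(i)})(r_i-\bar r_{k(i)})^T.$$

Let $e_1,\dots,e_K$ be the standard basis. For $i\in k$, put

$$\xi_i=\frac{\sum_{j\ne i}A_{ij}(e_{k(j)}-R_k)}{\sqrt{\max(d_i,cd)}},\qquad\zeta_i=\frac{\sum_{j\ne i}(A_{ij}-p_{ij})(e_{k(j)}-R_k)}{\sqrt{\theta_kd}}.$$

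On good graphs, $\xi_i=\sqrt{d_i}(r_i-R_k)$. The variance decomposition and (9) give $\Theta=\sum_i\xi_i\xi_i^T+O_P(1)$.

Each $\zeta_i$ has bounded moments of every fixed order, and $\mathbb E\zeta_i\zeta_i^T\to\Gamma_k$. The numerators of $\xi_i$ and $\zeta_i$ differ by $O(d/n)$. The ratio $\theta_kd/\max(d_i,cd)$ is bounded and tends to 1 in probability. Therefore

$$\xi_i\xi_i^T-\zeta_i\zeta_i^T\to0\quad\text{in mean square, uniformly in }i. \tag{10}$$

If each $\varphi_i$ depends only on the edges at $i$, then

$$\operatorname{Var}\sum_i\varphi_i\le2\sum_i\operatorname{Var}\varphi_i. \tag{11}$$

To see this, expand in orthogonal products of centered edge variables. A non-empty edge set lies in the stars of at most two nodes, and Cauchy–Schwarz gives (11).

It follows that $\Theta/n\to\Gamma$ in probability. By Proposition 3, $\frac{\mathrm{vol}}n\varepsilon\|H\|=O_P(d^{-1/2})$, which proves the stated limit. Finally, (5) gives $\varepsilon^2\ge\|\Sigma\|$, so $\varepsilon^2\asymp1/d$ w.h.p. □

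### Proof of Proposition 5

By compactness and the continuity of $J_{kl}$, it suffices to treat a small neighborhood of each $f\in\mathcal F$. Put $\phi_s=(\mu_k-\mu_l)(2f_s-\mu_k-\mu_l)$. By (9), uniformly over $i\in k$ and $\tilde f$ near $f$,

$$g_{il}(\tilde f)=\frac1{d_i}\sum_sn_{is}\phi_s+O(|\tilde f-f|)+o_P(1). \tag{12}$$

The mean of $\phi$ is $(\mu_k-\mu_l)^2$ under $R_k$ and $-(\mu_k-\mu_l)^2$ under $R_l$. So for $\sigma$ near 0,

$$j(\sigma)=\max_t\sum_sq_{ks}\big(1-e^{-t(\phi_s-\sigma)}\big)$$

is attained at some $t_\sigma>0$. It is continuous, with $j(0)=J_{kl}(f)$. Choose $\tau$ so that $|j(\sigma)-j(0)|<\gamma/4$ for $|\sigma|\le3\tau$. Then choose the neighborhood so that the $O(\cdot)$ term in (12) is below $\tau/2$ and $J_{kl}$ varies by less than $\gamma/4$.

*Upper count.* Chernoff's bound gives $\Pr[\sum_sn_{is}(\phi_s-2\tau)\le0]\le n^{-j(2\tau)+o(1)}$. Markov's inequality and (12) give the first claim.

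*Lower count.* Take $\sigma=-3\tau$ and $x_s=q_{ks}e^{-t_\sigma(\phi_s-\sigma)}$. Stationarity at $t_\sigma$ gives $\sum_sx_s(\phi_s-\sigma)=0$. Hence

$$I_k(x):=\sum_s\Big(x_s\log\frac{x_s}{q_{ks}}-x_s+q_{ks}\Big)=\theta_k-\sum_sx_s=j(\sigma). \tag{13}$$

Fix a set $S_0$ of $\lfloor n/d\rfloor$ nodes in cluster $k$. For $i\in S_0$, consider the event that, for every $s$, node $i$ has exactly $\lfloor x_sd\rfloor$ neighbors in cluster $s$ outside $S_0$. These events are independent. By Stirling's formula, each has probability $n^{-I_k(x)+o(1)}$.

If $j(\sigma)<1$, then w.h.p. $n^{1-j(\sigma)+o(1)}$ of them occur. Otherwise the second claim is vacuous. Each node has $O(1)$ expected neighbors in $S_0$, so w.h.p. all nodes have $o(d)$ of them. For the selected nodes, the first term in (12) is therefore $-3\tau+o(1)$. This proves the second claim. □

### Proof of Proposition 7

Let $\mathbb A=\{\alpha I+\beta\mathbf 1\mathbf 1^T\}$. This is the commutative algebra of matrices invariant under all permutations of the clusters.

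*Step 1: fluctuations of $\Sigma$.* By symmetry, $\Theta_0=\mathbb E\sum_i\xi_i\xi_i^T$ lies in $\mathbb A$. Put $W_n=(\Theta-\Theta_0)/\sqrt n$.

In $\zeta_i\zeta_i^T$, the sum of the terms that repeat an edge has variance $O(1/d)$. So (10) and (11) show that, up to $o_P(1)$, $\operatorname{tr}(\Omega W_n)$ equals

$$\frac1{\sqrt n\,\theta_1d}\sum_i\sum_{j\ne j'}(A_{ij}-p_{ij})(A_{ij'}-p_{ij'})\,(e_{k(j)}-R_{k(i)})^T\Omega\,(e_{k(j')}-R_{k(i)}),$$

where $j,j'\ne i$. The variance of this sum tends to (4).

Its moments are sums over tuples of two-edge paths in which every edge is used at least twice. Consider a connected component of the union of such a tuple, made of $h\ge2$ paths. It has $m\le h$ edges and at most $m+1$ nodes. Summed over node labels, it contributes

$$O\big(n^{m+1}(d/n)^m(\sqrt n\,d)^{-h}\big)=O(n^{1-h/2}).$$

Only node-disjoint pairs of identical paths survive, and these give the Gaussian moments. Hence $W_n\to W$ in distribution. By (9),

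$$\mathrm{vol}\cdot\Sigma=K\Theta_0+K\sqrt n\,W_n+o_P(\sqrt n). \tag{14}$$

It remains to show that $H$ is very close to $\mathbb A$. For $p=0,1$, define

$$G_p=[\langle z_k,T^pz_l\rangle]_{k,l},\qquad B_p=[\langle\Pi^\perp z_k,T^p\Pi^\perp z_l\rangle]_{k,l}.$$

*Step 2: deleting an edge.* Suppose that $\mathcal G$ and $\mathcal G^-=\mathcal G-\{i,j\}$ are both good. Mark the objects of the second graph by a minus sign, and write $|v|_D^2=v^TDv$.

Let $z$ be a cluster indicator or a sum of two. Put $x=\Pi^\perp z$, $x^-=z-\Pi^-z$ and $h=x^--x$. Both $x$ and $x^-$ have bounded entries and norm $O(d^{-1/2})$. Define

$$\psi_i=\sum_{m\ge0}\kappa^m|(T^mx)_i|.$$

The vector $\psi$ does not depend on the deleted edge. Since $|\lambda_{K+1}|=O(d^{-1/2})$, we have $\|\psi\|=O(d^{-1/2})$. Thus $\sum_id_i\psi_i^2=O(n)$.

The vector $\Pi^-z$ is a sum of at most $K$ bounded eigenvectors $v$ of $T^-$, each with eigenvalue $|\lambda|\ge1/\kappa$. For each one, $s=(A-\lambda D)v$ is bounded and supported on $\{i,j\}$. Moreover,

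$$\Pi^\perp v=-\sum_{m\ge0}\lambda^{-m-1}T^m\Pi^\perp D^{-1}s.$$

As $\Pi^\perp h=-\Pi^\perp\Pi^-z$, this gives

$$|\Pi^\perp h|_D=O(d^{-1/2}),\qquad(T^px)^TDh=O(\psi_i+\psi_j)\quad(p=0,1).$$

With the two graphs exchanged, the same series shows that $|v-\Pi^-v|_{D^-}=O(d^{-1/2})$ for every unit $v\in V$. Hence

$$v^TDx^-=(v-\Pi^-v)^TD^-x^-+O(1)=O(\sqrt{n/d}).$$

Since $\Pi h=\Pi x^-$ and $|v|_D\asymp\sqrt{nd}$, we get $|\Pi h|_D=O(1/d)$. Altogether $|h|_D^2=O(1/d)$, and so $\|h\|_\infty=O(1/d)$.

The changes in $x^TDx$ and $x^TAx$ caused by the deletion are, respectively,

$$-(x_i^-)^2-(x_j^-)^2+2x^TDh+h^TDh\qquad\text{and}\qquad-2x_i^-x_j^-+2(Tx)^TDh+h^TAh.$$

Both are $O(\psi_i+\psi_j+1/d)$. By polarization, the squared changes in the entries of $\mathrm{vol}\cdot B_p$ sum to $O(n)$ over all such edges.

*Step 3: concentration.* Take the component of $\mathrm{vol}\cdot B_p/\sqrt{nd}$ orthogonal to $\mathbb A$, and let $Y$ be its projection on the Frobenius unit ball. Set $Y=0$ if the minimum degree is below $cd$ or if $|\lambda_K|=|\lambda_{K+1}|$.

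By symmetry, $\mathbb EY\in\mathbb A$. It is also orthogonal to $\mathbb A$, so $\mathbb EY=0$. The Efron–Stein inequality gives

$$\mathbb E\|Y\|_F^2\le\sum_e\mathbb E\big[A_e\|Y(\mathcal G)-Y(\mathcal G-e)\|_F^2\big].$$

A term vanishes if $\mathcal G$ has minimum degree below $cd$. The remaining terms fall into three cases.

- Both graphs are good. By Step 2, these terms contribute $O(1/d)$.
- One of the graphs is outside $\mathcal E$. Since $\Pr[\mathcal G-e\notin\mathcal E]\le\Pr[\mathcal G\notin\mathcal E]/(1-p_e)$, these contribute $O(n^{-8})$.
- Deleting $e$ takes the minimum degree below $cd$. Then $e$ touches a node of degree below $2cd$, so these contribute $O(dn^{-c})$.

Thus $Y\to0$ in probability, and $B_p$ is within $o_P((nd)^{-1/2})$ of $\mathbb A$. By (9), $G_p$ is within $O_P((nd)^{-1/2})$ of $\mathbb A$.

*Step 4: conclusion.* Let a tilde denote multiplication by $G_0^{-1/2}$ on both sides. Since $U=(P\Pi P)^{-1/2}P|_V$, with the inverse taken on the range of $P$,

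$$H=\tilde G_1-(I-\tilde B_0)^{-1/2}(\tilde G_1-\tilde B_1)(I-\tilde B_0)^{-1/2}.$$

This is a smooth function of $(G_0,G_1,B_0,B_1)$ that maps arguments in $\mathbb A$ into $\mathbb A$. It vanishes when $B_0=B_1=0$. Its derivative in $(G_0,G_1)$ is therefore $O(\|B_0\|+\|B_1\|)=O(1/d)$.

Replace all four arguments by their projections on $\mathbb A$. This shows that $H$ is within $o_P((nd)^{-1/2})$ of $\mathbb A$. Hence $\mathrm{vol}\cdot\varepsilon H$ is within $o_P(\sqrt n)$ of $\mathbb A$. Together with (14), this gives the stated expansion.

The off-diagonal entries of $\Gamma$ are negative, so Proposition 4 gives $\omega_\pm\to\infty$. □

### Proof of Theorems 2, 6 and 8

*Soundness.* Suppose that step 1 of the algorithm passes and that $\varepsilon(\mathcal C')\le\varepsilon$. By Proposition 1(2), after matching labels, $\mathcal C'$ differs from $\mathcal C$ on a set $S$ of weight $\delta\le\eta$.

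Apply (2) to the top eigenvector chosen by the algorithm. By Proposition 1(1), $\sum_{i\in S}\nu_ig_i\le C_0\eta\delta$. Therefore

$$\delta\le\sum_{i\in S}\nu_i\big(2-g_i/(C_0\eta)\big)\le\hat\delta.$$

*The top eigenvectors.* Let $\mathrm{gap}$ be the smaller of the top eigengaps of $\Phi_+$ and $\Phi_-$. Signs of eigenvectors do not affect margins, and we choose them as needed.

Under Assumption 3, Proposition 4 shows that $f_\pm\to f_0$ in probability, with $f_0$ suitably scaled. It also gives $\mathrm{gap}\asymp1/d$ w.h.p.

In the symmetric case, each $\Gamma_k$ is positive definite on $\mathbf 1^\perp$. So $W$ has a positive density on the symmetric forms on that space. Its top eigenvalue there is almost surely simple, and the law of $\mathbf f$ is equivalent to the uniform law on the unit sphere of $\mathbf 1^\perp$.

For $K\ge3$ this sphere is connected, and each $J_{kl}$ is analytic, non-constant and zero somewhere on it. Hence

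$$\Pr[J(\mathbf f)\in\{0,1\}]=0,\qquad\Pr[J(\mathbf f)<1/2]>0. \tag{15}$$

Since $\omega_\pm\to\infty$ in Proposition 7, the top $K-1$ eigenpairs of the matrix there are asymptotically those of $\alpha_\pm I+W_n$ on $\mathbf 1^\perp$. Thus $f_+-f_-\to0$ in probability, and $f_+\to\sqrt K\,\mathbf f$ in distribution. Also, w.h.p.,

$$\mathrm{gap}\ge\frac1{\sqrt n\,d^2},\qquad\langle w,\Phi_\pm w\rangle\ge\lambda_{\max}(\Phi_\pm)-n^{-1/2}\quad\text{for all unit }w\perp\mathbf 1. \tag{16}$$

*Bounds common to both cases.* Put $J_n=J(f_+)$ and fix $\gamma>0$. Outside an event of arbitrarily small probability, $f_\pm$ lie in a compact subset of $\{J>0\}$. So Proposition 5 applies to them.

Only nodes with $g_i<2C_0\eta<\tau$ contribute to $\hat\delta$, and each contributes $O(1/(n\eta))$. Hence, w.h.p.,

$$\hat\delta\le n^{-J_n+\gamma},\qquad\text{and }\hat\delta=0\text{ if }J_n>1+\gamma. \tag{17}$$

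Conversely, let $m$ be an integer with

$$1\le m\le\min\{n^{1-J_n-\gamma},\ n\cdot\mathrm{gap}/d\}. \tag{18}$$

Choose $k,l$ attaining $J_n$. By Proposition 5, there are $m$ nodes in $k$ with $g_{il}(f_+)<-\tau$. Move them to $l$. Their weight is $\delta\asymp m/n=o(\mathrm{gap})$.

Put $\Delta_\pm=\Phi'_\pm-\Phi_\pm$, so that $\|\Delta_\pm\|\le C_0\delta\le\mathrm{gap}/4$. The Schur complement relative to $w_\pm$, followed by (2), gives

$$\lambda_{\max}(\Phi'_\pm)\le\lambda_{\max}(\Phi_\pm)+\langle w_\pm,\Delta_\pm w_\pm\rangle+\frac{2\|\Delta_\pm\|^2}{\mathrm{gap}}\le\varepsilon^2-\tau\delta+o(\delta).$$

By Proposition 1(1), this clustering has exactly $m$ errors and fits strictly better than $\mathcal C^*$.

*Non-degenerate models.* Here $J_n\to J>0$, and the second constraint in (18) is inactive. Soundness, (17) and (18) prove Theorem 2 and the corresponding part of Theorem 8.

*Symmetric models.* By (16), we may take $m=\lfloor n^{1-\max(J_n,1/2)-\gamma}\rfloor$ in (18) whenever this is positive. It remains to prove that the radius is $O(n^{-1/2})$.

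Let $w^1,\dots,w^{K-1}$ be an orthonormal basis of $\mathbf 1^\perp$. The corresponding vectors are $f^s=\sqrt K\,w^s+o_P(1)$. Put $\lambda=(a-b)/(K\theta_1)$. Uniformly over $i\in k$ and $l\ne k$, up to $o_P(1)$,

$$\sum_sg_{il}(f^s)=K\big(|r_i-R_l|^2-|r_i-R_k|^2\big)=2K\lambda(r_{ik}-r_{il})=\tfrac K2\,g_{il}(e_k-e_l).$$

From (3), $J_{kl}(e_k-e_l)=\mathrm{CH}>1$. So Proposition 5 gives $\tau_0>0$ such that w.h.p.

$$\sum_sg_{il}(f^s)\ge\tau_0\quad\text{for all }i\text{ and all }l\ne k(i). \tag{19}$$

Let $\varepsilon(\mathcal C')\le\varepsilon$, and choose the sign with $\lambda_{\max}(\Phi_\pm)=\varepsilon^2$. Sum (2) over the basis and use (16) and (19). This gives

$$(\tau_0-KC_0\eta)\,\delta\le(K-1)n^{-1/2}.$$

We have shown that the normalized logarithm in Theorem 6 equals $\min\{\frac12,(1-J_n)_+\}+o_P(1)$. Since $J_n\to J(\mathbf f)$ in distribution, the limit law follows. The limits of $\Pr[\operatorname{rad}(\mathcal C^*)=0]$ and $\Pr[\hat\delta=0]$ follow from (15), (17) and (18). All clusterings constructed for the lower bound have strictly smaller misfit, which gives the last sentence of Theorem 6. □

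### Proof of Proposition 9

Fix $k\ne l$. If $\mu_k=\mu_l$, then $J_{kl}=0<\mathrm{CH}_{kl}$. Otherwise, take $\phi$ as in the proof of Proposition 5.

By (13) at $\sigma=0$ and strict convexity, $J_{kl}$ is the minimum of $I_k$ on the half-space $\{x\cdot\phi\le0\}$. The unique minimizer has the form $x_s=q_{ks}e^{-t\phi_s}$ and lies on the boundary. The minimum equals $\theta_k-\sum_sx_s$. The same holds for $J_{lk}$, with $I_l$ and the opposite half-space.

Let $u\in(0,1)$ attain $\mathrm{CH}_{kl}$, and put $x^*_s=q_{ks}^uq_{ls}^{1-u}$. Stationarity in $u$ gives $I_k(x^*)=I_l(x^*)=\mathrm{CH}_{kl}$. The point $x^*$ lies in one of the two half-spaces, so $\min(J_{kl},J_{lk})\le\mathrm{CH}_{kl}$.

Suppose equality holds. Then $x^*$ is the minimizer on that half-space, so it lies on the boundary, and so it is also the minimizer on the other. This forces $\theta_k=\theta_l$. It also forces $f_s$ to be an affine function of $\log(Q_{ks}/Q_{ls})$.

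In a symmetric model, the latter means that $f\in\operatorname{span}(\mathbf 1,e_k-e_l)$. For $K\ge3$, no non-constant $f$ satisfies this for all pairs. Compactness of the unit sphere of $\mathbf 1^\perp$ finishes the proof. □

### Proof of Proposition 10

By (5), $\operatorname{tr}E^2=2\operatorname{tr}\Sigma+\operatorname{tr}H^2$. If $\operatorname{tr}E'^2\le\operatorname{tr}E^2$, then $\varepsilon(\mathcal C')\le\sqrt{2K}\,\varepsilon$. So $\delta=\operatorname{dist}(\mathcal C^*,\mathcal C')\le\eta$, by Proposition 1(2).

Complete the basis $w^1,\dots,w^{K-1}$ by $\mathbf 1/\sqrt K$, whose margins are uniformly $o_P(1)$. Average (2) over the two signs and sum over this basis. Inequality (19) also holds for $K=2$, so

$$\operatorname{tr}(\Sigma'-\Sigma)\ge(\tau_0-o(1))\,\delta.$$

Moreover, $|\operatorname{tr}H'^2-\operatorname{tr}H^2|=O((\|H\|+\delta)\delta)=o(\delta)$. Hence $\delta=0$. □
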